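# A multi-step Newton method with a Metropolis-type criterion: polynomial complexity for square holomorphic systems with a bounded level set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ holomorphic equations $F(x)=0$ in $n$ complex unknowns. We assume that $\|F\|\le M$ within distance $\rho$ of a bounded open set $U$, and that the residual at a starting point $x_0\in U$ is below a known lower bound $\beta$ for the residual on $\partial U$. We propose a deterministic multi-step method with complex step sizes and a Metropolis-type criterion, and prove that it converges to a zero in $U$. In exact arithmetic, it reaches $\|F\|\le\varepsilon$ after a number of function and Jacobian evaluations polynomial in $n$, $\operatorname{diam}(U)/\rho$ and $\log(M/\min\{\varepsilon,\beta-\|F(x_0)\|\})$. No nonsingularity or error bound is assumed, and no condition number enters the estimate. Near an isolated complex zero with a Hölderian error bound of any order $\gamma$, the cost is polynomial in $n$, $1/\gamma$ and the logarithms of the accuracy and the problem constants. With one more equation, or over the reals, the corresponding search problem is NP-hard.

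**Keywords:** nonlinear equations; multi-step method; Metropolis criterion; Hölderian local error bound; subharmonic function; evaluation complexity

**Mathematics Subject Classification:** 65H10, 65H20, 65Y20, 90C30

## 1. Introduction

A solver for nonlinear equations should reach a solution at a predictable cost, even when it meets singular Jacobians on the way. We study this requirement for

$$F(x)=0, \tag{1.1}$$

where $F$ is a holomorphic map from an open subset of $\mathbb C^n$ to $\mathbb C^n$. We write $J$ for its Jacobian, $X^*$ for its zero set and $\|\cdot\|$ for the Euclidean norm. We set $F_k=F(x_k)$ and $J_k=J(x_k)$.

The standard remedy for singularity is the Levenberg–Marquardt (LM) method [1, 2]. Yamashita and Fukushima [3] obtained its quadratic convergence under a local error bound. Fan [4, 5] reused the Jacobian for a second step, added a search along that step, and obtained cubic convergence. Zhu, Yang and Cao [6] let a modified Metropolis criterion control the upper bound of the step size. For real systems they proved $J_k^TF_k\to0$. They also derived a local order under a Hölderian error bound of order $\gamma$ and a $\nu$-Hölder Jacobian, with hypotheses that force $\gamma>2/(2+\nu)$.

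These results leave two difficulties. First, a stationary point of $\|F\|^2$ need not solve (1.1). For $F(x)=1-x^d$ with $d\ge2$, the LM method cannot leave $x_0=0$. Second, Ahookhosh et al. [7, Proposition 1] showed that $\gamma\le1/(1+\nu)$ at every isolated singular zero of a square system, so the local theorem of [6] covers no such zero. Local convergence under a Łojasiewicz inequality is proved in [7], and fast local methods exist for special singularities, such as those of corank one [8].

On the global side, the theory of damped Newton methods assumes an invertible Jacobian on a level set, and its estimates deteriorate near singular points [9]. Hirsch and Smale [10] gave globally convergent algorithms for classes of proper maps, without a bound polynomial in the dimension. For one complex polynomial, Kneser [11] made descent by the minimum modulus principle quantitative, and Sumi [12] proved convergence of Newton's method with random complex step sizes. For polynomial systems, the solutions of Smale's 17th problem [13–15] and their black-box extension [16] give polynomial bounds for random or randomly perturbed inputs. They do not prescribe the region in which the zero is found, and they do not treat general holomorphic maps.

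Our aim is a worst-case polynomial bound under the classical existence condition

$$\|F(x_0)\|<\min_{x\in\partial U}\|F(x)\|,\qquad x_0\in U, \tag{1.2}$$

where $U$ is bounded and open, and $F$ is bounded on a neighborhood of $U$ of known width. The contributions are the following.

- We give a deterministic method that converges to a zero in $U$ from every such starting point.
- We bound its cost by a polynomial in the dimension, the ratio of $\operatorname{diam}U$ to that width, and the logarithms of the remaining data. The bound does not depend on $\|J^{-1}\|$ or on the multiplicities of the zeros.
- We deduce polynomial bounds under a Hölderian error bound of any order, for isolated zeros and for zero sets with a given transversal slice. We also deduce a continuation theorem without condition numbers.

Several ingredients are borrowed. Jacobian reuse, an adaptive bound on the step size and a temperature parameter are suggested by [4–6, 17]. The trial curve is a truncated series of the local inverse, as in the Euler methods of Shub and Smale [18]; see [19] for related curve searches in LM methods. Lemma 2.2(a) is a form of the complex uniform convexity studied by Davis, Garling and Tomczak-Jaegermann [20]. The main idea here is a bounded plurisubharmonic function built from the higher-order steps themselves. Whenever these steps force a small step size, this function gains a definite amount on average over the trial points.

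Section 2 describes the algorithm and proves global convergence. Section 3 bounds its complexity. Section 4 gives applications and limitations, and Section 5 concludes.

## 2. Algorithm and global convergence

In this section we construct the method and prove that it converges to a zero. Put $U_r=\{x:\operatorname{dist}(x,U)<r\}$.

**Assumption 2.1.** *The set $U\subset\mathbb C^n$ is bounded and open, and $x_0\in U$.*

*(a) $F:U_\rho\to\mathbb C^n$ is holomorphic, and $\|F\|\le M$ on $U_\rho$.*

*(b) $\|F(x_0)\|<\beta\le\|F(x)\|$ for all $x\in\partial U$.*

For instance, $U$ may be a component of the level set $\{\|F\|<\beta\}$ that is relatively compact in the domain of $F$. The algorithm receives $x_0,\rho,M,\beta$ and a number $R\ge1+\operatorname{diam}(U)/\rho$. It needs no other description of $U$. Replacing $F(x)$ by $F(\rho x)/M$, we take $\rho=M=1$ in the algorithm and in the proofs of Sections 2 and 3. Then $\beta\le1$.

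**The parameters.** Let $x_k\in U$ satisfy $0<\|F_k\|<\beta$. We omit the index $k$ from the quantities that depend on $x_k$. Define the temperature $T$, the modulus of the regularization parameter $\lambda$, and a number $\Lambda$ by

$$T=\frac12\min\left\{1,\log\frac{\beta}{\|F_k\|}\right\},\qquad |\lambda|=\frac{T\|F_k\|}{32R},\qquad \Lambda=n\log\frac8{|\lambda|}. \tag{2.1}$$

Among the $n+1$ numbers $|\lambda|e^{2\pi \mathrm{i}l/(n+1)}$, choose $\lambda$ to maximize $|\det(J_k+\lambda I)|$. The average of $\lambda^{-n}\det(J_k+\lambda I)$ over these numbers is 1. Hence

$$G(y)=F(y)+\lambda(y-x_k),\qquad A(y)=J(y)+\lambda I$$

satisfy

$$|\det A(x_k)|\ge|\lambda|^n,\qquad \|G-F\|\le\frac{T\|F_k\|}{32}\ \text{ and }\ \|G\|\le2\ \text{ on }U_1. \tag{2.2}$$

For an integer $K\ge2$ put

$$p=\frac1{K(6\Lambda+\log(32K))},\qquad \delta=\frac{2^{-50}}{R^2+K/p^2},\qquad \omega=\delta^{1/p}.$$

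We take the least $K\ge2$ such that

$$2^{5-K}\le T\delta\|F_k\|. \tag{2.3}$$

It exists because $1/\delta$ grows polynomially in $K$. We will use the immediate bounds

$$p\le\frac1\Lambda\le\frac16,\qquad \omega\le2^{-50K},\qquad \omega\le\frac{e^{-1/p}}{64}. \tag{2.4}$$

The number of trial points is $N=\lceil 8l_0/\delta\rceil$, where $l_0=\lceil p^{-1}\log_2(4/\delta)\rceil$. Note that $N>K$.

**The steps.** If $A(y)$ is invertible, the equation $G(X(s))=e^{-s}G(y)$ has a local holomorphic solution

$$X(s)=y+\sum_{j\ge1}d_j(y)s^j.$$

It is the flow of the Newton field $d_1=-A^{-1}G$, so

$$(j+1)d_{j+1}(y)=Dd_j(y)\,d_1(y). \tag{2.5}$$

We approximate $d_1,\dots,d_K$ using a single Jacobian. Let

$$\sigma=e^{-3\Lambda}/16,\qquad Q=\lceil 1+K\log_2(2/\sigma^2)+\log_2(1/\omega)\rceil.$$

For each $s_l=\frac12\sigma^2e^{2\pi \mathrm{i}l/Q}$, $0\le l<Q$, start from $u=y$ and perform $Q$ steps

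$$u\leftarrow u-A(y)^{-1}\bigl(G(u)-e^{-s_l}G(y)\bigr). \tag{2.6}$$

Call the result $u_l$, and set $\tilde d_j=Q^{-1}\sum_l s_l^{-j}(u_l-y)$. The trial curve and the modulus of the step size are

$$c(s)=y+\sum_{j=1}^K\tilde d_js^j,\qquad \alpha=\min\left\{T,\ \frac18\min_{1\le j\le K}\|\tilde d_j\|^{-1/j}\right\}, \tag{2.7}$$

where $0^{-1/j}=+\infty$.

**The criterion.** Set

$$h_0=8^{-n}\det A,\qquad h_j=(8K)^{-j}h_0^{2j}d_j\quad(1\le j\le K-1).$$

We define an entropy $S$ and an energy $E$ by

$$S(y)=|h_0(y)|^{1/\Lambda}+\frac1{16}\left(\frac{\|y-x_k\|^2}{R^2}+\frac1K\sum_{j=1}^{K-1}\|h_j(y)\|^p\right), \tag{2.8}$$

$$E(y)=\frac1T\log\frac{\|G(y)\|}{\|F_k\|}-S(y). \tag{2.9}$$

Let $\tilde E$ be the value obtained with $\tilde d_j$ in place of $d_j$. A point $z\in U_{1/2}$ is *successful* if $\|G(z)\|\le e^{-T/8}\|F_k\|$. It is *admissible* if

$$e^{-T/8}\|F_k\|<\|G(z)\|\le e^{5T/6}\|F_k\|\quad\text{and}\quad |h_0(z)|\ge e^{-3\Lambda}. \tag{2.10}$$

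By (2.2), $|h_0(x_k)|\ge e^{-\Lambda}$, so $x_k$ is admissible. We can now state the adaptive multi-step Newton (AMN) algorithm.

---

**Algorithm 1** AMN algorithm.

**Step 0.** Given $x_0$, $\beta$, $R$ and $\varepsilon\ge0$, set $k:=0$.

**Step 1.** If $\|F_k\|\le\varepsilon$, stop. Otherwise compute the parameters above and set $y:=x_k$.

**Step 2.** Compute $c$ and $\alpha$ at $y$ by (2.6) and (2.7). Form the trial points $z_l=c(\alpha e^{2\pi \mathrm{i}l/N})$, $0\le l<N$.

**Step 3.** If some $z_l$ is successful, set $x_{k+1}:=z_l$ and $k:=k+1$, and go to Step 1.

**Step 4.** Replace $y$ by an admissible trial point with the least value of $\tilde E$, and go to Step 2.

---

**Remark 2.1.** We will show that each move from $y$ to $z$ in Step 4 satisfies

$$\frac{\|G(z)\|}{\|G(y)\|}\le e^{T(S(z)-S(y)-\delta)}.$$

This is the Metropolis-type criterion: the residual may increase, by an amount controlled by the temperature and the gain in entropy. We regularize $J$, rather than the Gauss–Newton matrix as in the LM method, because the proof needs the steps to be holomorphic in $y$.

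In the following lemmas, Assumption 2.1 holds, $x_k\in U$ and $0<\|F_k\|<\beta$.

**Lemma 2.1.** *(a) The functions $h_0,\dots,h_{K-1}$ extend holomorphically to $U_{1/2}$ and have norm at most 1 there. In particular, $0\le S\le9/8$ on $U_{1/2}$.*

*(b) At an admissible point, $\|\tilde d_j-d_j\|\le\omega$ for $1\le j\le K$, and $|\tilde E-E|\le\delta/16$.*

*Proof.* (a) By Cauchy's estimate, $\|A\|\le8$ on $U_{3/4}$. Thus $\Delta=\det A$ and $w=-\operatorname{adj}(A)G$ are bounded by $8^n$ there. Put $P_j=\Delta^{2j-1}d_j$. Then $P_1=w$, and (2.5) gives

$$(j+1)P_{j+1}=\Delta\,DP_j\,w-(2j-1)(D\Delta\,w)P_j.$$

Hence every $P_j$ extends holomorphically across $\{\Delta=0\}$. Let $B_j$ be the supremum of $\|P_j\|$ on $U_{3/4-(j-1)/(4K)}$. Cauchy's estimate on balls of radius $1/(4K)$ yields

$$B_{j+1}\le\frac{2j}{j+1}\,4K\cdot64^nB_j\le8K\cdot64^nB_j.$$

Therefore $\|\Delta P_j\|\le64^{nj}(8K)^{j-1}$ on $U_{1/2}$ for $j\le K$, which proves (a).

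(b) By (2.10),

$$\|A(y)^{-1}\|\le\frac{8^{n-1}}{|\Delta(y)|}\le\frac{e^{3\Lambda}}8.$$

By the Schwarz lemma, $\|A(u)-A(y)\|\le64\|u-y\|$ for $\|u-y\|<1/4$. Replace $s_l$ in (2.6) by any $s$ with $|s|\le\sigma^2$. The resulting map has Lipschitz constant at most $1/2$ on the ball $\|u-y\|\le\sigma$. It moves $y$ by at most $e^{3\Lambda}|s|/2\le\sigma/2$, so it maps this ball into itself.

Its iterates converge uniformly in $s$ to $X(s)$. Consequently $\|u_l-X(s_l)\|\le2^{-Q}$, and Cauchy's estimate gives $\|d_j\|\le\sigma^{-2j}$ for all $j$. Since $Q>K$, for $1\le j\le K$ we have

$$\frac1Q\sum_l s_l^{-j}(X(s_l)-y)=\sum_{t\ge0}d_{j+tQ}\left(\frac{\sigma^2}2\right)^{tQ}.$$

It follows that $\|\tilde d_j-d_j\|\le2(2/\sigma^2)^K2^{-Q}\le\omega$. Each computed $h_j$ is therefore within $\omega$ of its true value. The inequality $|a^p-b^p|\le|a-b|^p$ for $a,b\ge0$ gives $|\tilde E-E|\le\omega^p/16=\delta/16$. □

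Write $\langle\varphi\rangle$ for the mean of $\varphi(\zeta)$ over the circle $|\zeta|=1$. Recall that $\log\|g\|$ and $\|g\|^q$, $q>0$, are subharmonic when $g$ is a holomorphic vector function.

**Lemma 2.2.** *Let $g$ be a holomorphic vector function on a neighborhood of $|\zeta|\le2$.*

*(a) If $b>0$, $\|g(0)\|\le b$, $\|g'(0)\|\ge b/64$ and $0<q\le1/6$, then*

$$\langle\|g\|^q\rangle\ge\|g(0)\|^q+2^{-41}q^2b^q.$$

*(b) If $\|g\|\le1$ on $|\zeta|\le2$ and $p\le q\le1$, then the average of $\|g\|^q$ over the $N$-th roots of unity differs from $\langle\|g\|^q\rangle$ by at most $\delta$.*

*Proof.* (a) We may take $b=1$. Let $a=\|g(0)\|$ and $a_1=\max_{|\zeta|=1/2}\|g(\zeta)\|$. Parseval's identity gives $a_1^2\ge a^2+2^{-14}$. The Poisson kernel is at most 3 for $|\zeta|=1/2$. Hence a nonnegative subharmonic function is bounded there by three times its mean over the unit circle.

If $a^q\le1/16$, then

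$$\langle\|g\|^q\rangle\ge\frac{a_1^q}3\ge\frac{2^{-7/6}}3>\frac18,$$

and the claim follows.

Otherwise put $\varphi=\log(\|g\|/a)$ and $\varphi_+=\max\{\varphi,0\}$. Then $\langle\varphi\rangle\ge0$. Since $a\le1$, we also have $3\langle\varphi_+\rangle\ge\log(a_1/a)\ge2^{-16}$. From $e^t\ge1+t+t_+^2/2$ and the Cauchy–Schwarz inequality,

$$\langle\|g\|^q\rangle-a^q\ge\frac{a^qq^2}2\langle\varphi_+\rangle^2\ge\frac{2^{-32}q^2}{288}\ge2^{-41}q^2.$$

(b) Let $P$ be the Taylor polynomial of $g$ of degree $l_0$. On the unit circle, $\|g-P\|\le2^{-l_0}$, so $\bigl|\|g\|^q-\|P\|^q\bigr|\le\delta/4$. The trigonometric polynomial $\|P\|^2$ has degree at most $l_0$, and so the circle splits into at most $2l_0$ arcs on which it is monotone. Since $\|P\|^q\le2$, the total variation of $\|P\|^q$ is at most $4l_0$. Its quadrature error is thus at most $4l_0/N\le\delta/2$. Adding the two approximation errors proves (b). □

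**Lemma 2.3.** *Let $y\in U$ be admissible. Then $\|c(s)-y\|\le1/3$ for $|s|\le2\alpha$, and the following statements hold.*

*(a) For $|s|\le\alpha$,*

$$\bigl|\log\|G(c(s))\|-\log\|G(y)\|+\operatorname{Re}s\bigr|\le T\delta. \tag{2.11}$$

*(b) If $\alpha=T$, then $c(T)$ is successful.*

*(c) If $|s|\le\alpha$ and $c(s)$ is successful or admissible, then the arc $c(ts)$, $0\le t\le1$, lies in $U$. On this arc $\|F\|<e^{2T}\|F_k\|$.*

*Proof.* The first assertion follows from $\|\tilde d_j\|(2\alpha)^j\le4^{-j}$.

(a) Let $c_0$ be the exact Taylor polynomial of $X$ of degree $K$. For $|s|\le2\alpha\le1$ we have $\|c_0(s)-c(s)\|\le K\omega$, so both points are at distance less than $1/2$ from $y$. The function $G(c_0(s))-e^{-s}G(y)$ is bounded by $2+2e<8$ on this disc and vanishes to order at least $K+1$ at 0. The Schwarz lemma and (2.4) give, for $|s|\le\alpha$,

$$\|G(c(s))-e^{-s}G(y)\|\le2^{2-K}+8K\omega\le2^{3-K}.$$

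Moreover, $\|e^{-s}G(y)\|\ge e^{-9/16}\|F_k\|\ge\|F_k\|/2$. By (2.3), the relative error is at most $T\delta/2$, which implies (2.11).

(b) By (2.10) and (2.11),

$$\log\frac{\|G(c(T))\|}{\|F_k\|}\le T\left(\frac56-1+\delta\right)<-\frac T8.$$

(c) At both ends of the arc, $\log(\|G\|/\|F_k\|)\le5T/6$. By (2.11), this quantity is within $T\delta$ of an affine function of $t$. It is therefore at most $5T/6+2T\delta<T$ along the arc. By (2.1) and (2.2),

$$\|F\|\le\left(e^T+\frac T{32}\right)\|F_k\|<e^{2T}\|F_k\|\le\beta$$

on the arc. The arc starts in $U$ and cannot meet $\partial U$. □

The next lemma is the central estimate. Its gain does not depend on how small $\alpha$ is.

**Lemma 2.4.** *If $y\in U$ is admissible and $\alpha<T$, then*

$$\langle S(c(\alpha\zeta))\rangle\ge S(y)+4\delta. \tag{2.12}$$

*Proof.* Every term of (2.8) is subharmonic along the curve, so its mean is at least its value at $y$. It suffices to find one term that gains $4\delta$.

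Since $\alpha<T$, there is $j\le K$ with $\|\tilde d_j\|(8\alpha)^j=1$, while $\|\tilde d_i\|(8\alpha)^i\le1$ for all $i\le K$. Put

$$\theta=\frac{\alpha Dh_0(y)d_1(y)}{h_0(y)}.$$

**Case 1:** $j=1$. Then $\|\alpha\tilde d_1\|=1/8$, and Parseval's identity gives

$$\langle\|c(\alpha\zeta)-x_k\|^2\rangle\ge\|y-x_k\|^2+\frac1{64}.$$

The gain in $S$ is at least $2^{-10}R^{-2}\ge4\delta$.

In the other two cases we find an index $i\in\{0,\dots,K-1\}$ and a number $b$ such that

$$b\ge e^{-1/p},\qquad \|h_i(y)\|\le b,\qquad \|\alpha Dh_i(y)d_1(y)\|\ge b/32. \tag{2.13}$$

**Case 2:** $j\ge2$ and $|\theta|>1/32$. Take $i=0$ and $b=|h_0(y)|\ge e^{-3\Lambda}$.

**Case 3:** $j\ge2$ and $|\theta|\le1/32$. Take $i=j-1$ and

$$b=2|h_0(y)|^{2i}(64K\alpha)^{-i}\ge e^{-6\Lambda i}(32K)^{-i}\ge e^{-1/p}.$$

Since $8\alpha\le4$ and $4^K\omega\le1/4$, Lemma 2.1(b) gives

$$\|d_j\|(8\alpha)^j\ge\frac34,\qquad \|d_i\|(8\alpha)^i\le\frac54.$$

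In particular, $\|h_i(y)\|\le b$. By (2.5),

$$\alpha Dh_i(y)d_1=(8K)^{-i}h_0(y)^{2i}\,(j\alpha d_j+2i\theta d_i).$$

The norm of this vector is at least

$$\frac b2\left(\frac{3j}{32}-\frac{5i}{64}\right)=\frac{b(j+5)}{128}\ge\frac b{32}.$$

Thus (2.13) holds.

In Cases 2 and 3, let $g(\zeta)=h_i(c(\alpha\zeta))$. By Lemma 2.1(a) and Cauchy's estimate, $\|Dh_i(y)\|\le2$. Replacing $d_1$ by $\tilde d_1$ in (2.13) therefore changes the derivative by at most $2\alpha\omega\le\omega\le b/64$. Hence $\|g'(0)\|\ge b/64$, and Lemma 2.2(a) applies.

In Case 2 we take $q=1/\Lambda$, and the gain in $S$ is at least $2^{-41}\Lambda^{-2}e^{-3}$. In Case 3 we take $q=p$, and the gain is at least $2^{-41}p^2e^{-1}/(16K)$. Both are at least $2^{-47}p^2/K\ge4\delta$. □

**Lemma 2.5.** *We have $E(x_k)\le-1/e$. Every admissible point has $E\ge-5/4$. Every point of $U_{1/2}$ that is neither successful nor admissible has $E\ge-3/10$.*

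*Proof.* The first claim follows from $G(x_k)=F_k$ and $|h_0(x_k)|\ge e^{-\Lambda}$. The second follows from (2.10) and $S\le9/8$.

For the third there are two possibilities. If $\|G(z)\|>e^{5T/6}\|F_k\|$, then $E(z)\ge5/6-9/8>-3/10$. If $z$ is not successful and $|h_0(z)|<e^{-3\Lambda}$, then $E(z)\ge-1/8-e^{-3}-1/8>-3/10$. □

**Theorem 2.1.** *Under Assumption 2.1, the AMN algorithm is well defined and its iterates lie in $U$. Outer iteration $k$ executes Step 2 at most $1+1/\delta$ times, and*

$$\|F_{k+1}\|\le e^{-T/16}\|F_k\|. \tag{2.14}$$

*If $\varepsilon=0$, the sequence $\{x_k\}$ terminates at, or converges to, a zero of $F$ in $U$.*

*Proof.* Suppose that $y\in U$ is admissible and $E(y)\le-1/e$. This holds for $y=x_k$. Suppose also that no trial point is successful. Then $\alpha<T$ by Lemma 2.3(b).

We average over the $N$ trial points. The average of $\|z_l-x_k\|^2$ equals the mean over the circle, because $N>K$. Lemma 2.2(b) applies to the other terms of $S$, whose weights sum to at most $17/16$. The average of $\operatorname{Re}s$ is zero. Hence (2.11) and (2.12) give

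$$\frac1N\sum_lE(z_l)\le E(y)+\delta-4\delta+\frac{17}{16}\delta=E(y)-\frac{31}{16}\delta.$$

A trial point minimizing $E$ thus has $E<-1/e<-3/10$, and it is admissible by Lemma 2.5. So Step 4 is well defined. By Lemma 2.1(b), the point $z$ that it selects satisfies

$$E(z)\le E(y)-\frac{31}{16}\delta+\frac2{16}\delta\le E(y)-\delta.$$

By Lemma 2.3(c), $z\in U$, so the argument can be repeated. Since $E\ge-5/4$ at admissible points, Step 4 is executed at most $1/\delta$ times.

The successful point $x_{k+1}$ lies in $U$ by Lemma 2.3(c). By (2.2) and $T\le1/2$,

$$\|F_{k+1}\|\le\left(e^{-T/8}+\frac T{32}\right)\|F_k\|\le e^{-T/16}\|F_k\|.$$

This proves (2.14) and completes the induction on $k$.

Finally, suppose that the algorithm does not stop. By (2.1), $T$ is nondecreasing in $k$, so $F_k\to0$. The zeros of $F$ in $\overline U$ form a compact analytic subset of $U$, and a compact analytic subset of an open set in $\mathbb C^n$ is finite [21]. By Lemma 2.3(c), the points $x_k,x_{k+1},\dots$ lie on a connected curve in $U$ on which $\|F\|\le e\|F_k\|$. Take arbitrarily small disjoint balls around the zeros. For large $k$ this curve lies in their union, and hence in one of them. Thus $\{x_k\}$ converges to a zero. □

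## 3. Complexity of the AMN algorithm

In this section we count evaluations. Arithmetic is exact, and elementary functions have unit cost. For $\varepsilon>0$ define, in the original units,

$$L=\log\frac{3nRM}{\min\{\varepsilon,\ \beta-\|F(x_0)\|\}},\qquad W=R^2+n^2L^5. \tag{3.1}$$

All constants in $O(\cdot)$ in this section are absolute.

**Lemma 3.1.** *Under Assumption 2.1, there are $O(L)$ outer iterations. In each of them,*

$$K=O(L),\qquad 1/\delta=O(W),\qquad N=O(nL^3W),\qquad Q=O(nL^3).$$

*Proof.* Let $\ell_k=\log(\beta/\|F_k\|)$. Since $\beta\le1$, we have $\ell_0\ge\beta-\|F_0\|\ge e^{-L}$. By (2.14),

$$\ell_{k+1}\ge\ell_k+\frac1{32}\min\{1,\ell_k\}.$$

Hence $\ell_k\ge1$ after $O(L)$ iterations, and $\ell_k\ge\log(\beta/\varepsilon)$ after $O(L)$ further iterations.

Before termination, $T\ge e^{-L}/2$ and $\|F_k\|>\varepsilon\ge e^{-L}$. Thus $\Lambda=O(nL)$. For a trial value of $K$,

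$$\log\frac1{T\delta\|F_k\|}=O(L+\log K),$$

so (2.3) holds for some $K=O(L)$. It follows that $1/p=O(nL^2)$, $1/\delta=O(W)$ and $\log(1/\delta)=O(L)$. The bounds on $N$ and $Q$ now follow from their definitions. □

**Theorem 3.1.** *Under Assumption 2.1, the AMN algorithm returns $x\in U$ with $\|F(x)\|\le\varepsilon$ after $O(LW)$ executions of Step 2. It uses*

$$O(nL^4W^2)\ \text{Jacobian evaluations}\quad\text{and}\quad O(n^3L^{10}W^2)\ \text{function evaluations},$$

*and a number of further operations polynomial in $n$, $R$ and $L$.*

*Proof.* The first bound follows from Theorem 2.1 and Lemma 3.1. Each execution produces $N=O(nL^3W)$ trial points. Each trial point, and each $x_k$, requires at most one Jacobian, one factorization and $O(Q^2)=O(n^2L^6)$ function evaluations. The remaining work at such a point is $O(n^2Q^2)$ operations. The choice of $\lambda$ costs $O(n^4)$ operations per outer iteration. □

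Most Jacobians in Theorem 3.1 are spent on choosing the argument of the step size. A random choice also works, and it never evaluates the entropy. The *randomized AMN algorithm* computes $c$ and $\alpha$ as before, but forms a single trial point:

- If $\alpha=T$, let $z=c(T)$. Otherwise let $z=c(\alpha\zeta)$, with $\zeta$ uniform on the unit circle.
- If $z$ is successful, set $x_{k+1}:=z$ and start the next outer iteration.
- If $z$ is admissible, continue from $y:=z$. If it is neither, restart from $y:=x_k$.

**Theorem 3.2.** *Under Assumption 2.1, the randomized AMN algorithm almost surely returns $x\in U$ with $\|F(x)\|\le\varepsilon$. The expected number of Jacobian evaluations is*

$$O(R^2L+n^2L^6),$$

*and each is accompanied by $O(n^2L^6)$ function evaluations.*

*Proof.* By Lemma 2.3(c), the iterates stay in $U$. Every successful point satisfies (2.14), so Lemma 3.1 remains valid.

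Consider one attempt $y_0=x_k,y_1,\dots$. Let $\tau$ be the first time at which the point is not admissible, or is admissible with $\alpha=T$. By (2.11) and (2.12), on the event $t<\tau$,

$$\mathbb E\,[E(y_{t+1})\mid y_0,\dots,y_t]\le E(y_t)-3\delta.$$

By (2.10) and (2.11), every point reached has

$$E\ge-\frac18-1-\delta-\frac98\ge-\frac{23}{10}.$$

Since $E(y_0)\le-1/e$, it follows that $\mathbb E\,\tau\le1/\delta$ and $\mathbb E\,E(y_\tau)\le-1/e$.

By Lemma 2.3(b), the attempt fails only if $y_\tau$ is neither successful nor admissible. In that case $E(y_\tau)\ge-3/10$ by Lemma 2.5. If $\pi_0$ is the probability of success, then

$$-\frac1e\ge-\frac3{10}(1-\pi_0)-\frac{23}{10}\pi_0,$$

so $\pi_0>1/30$. Given $x_k$, the attempts are independent and identically distributed. By Wald's identity, an outer iteration forms $O(1/\delta)=O(W)$ trial points in expectation. Summing over the $O(L)$ outer iterations proves the theorem. □

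## 4. Applications and examples

We first return to the Hölderian error bound of [6]. The following result puts no restriction on its order, and it allows nonisolated zeros of underdetermined systems.

**Corollary 4.1.** *Let $F:B(x^*,3b)\subset\mathbb C^n\to\mathbb C^m$, $m\le n$, be holomorphic, with $F(x^*)=0$ and $\|F\|\le M$. Suppose that*

$$\kappa\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma\quad\text{on }B(x^*,3b),$$

*where $\kappa>0$ and $\gamma\in(0,1]$. Let $V$ be a given $m$-dimensional subspace, and let $\vartheta\in(0,1]$ satisfy*

$$\operatorname{dist}(x^*+v,X^*)\ge\vartheta b\quad\text{for all }v\in V\text{ with }\|v\|=b.$$

*Put $\beta=(\kappa\vartheta b/2)^{1/\gamma}$. If $\|x_0-x^*\|\le\vartheta b/2$ and $\|F(x_0)\|\le\beta/2$, then the AMN algorithm on $x_0+V$ finds $x$ with $\operatorname{dist}(x,X^*)\le\varepsilon$. The number of evaluations is bounded by a universal polynomial in $m$ and*

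$$\log\frac{2M}{\min\{\beta,\ (\kappa\varepsilon)^{1/\gamma}\}}.$$

*Proof.* Consider $v\mapsto F(x_0+v)$ on $U=\{v\in V:\|v\|<b\}$, with $\rho=b$ and $R=3$. On $\partial U$ we have $\operatorname{dist}(x_0+v,X^*)\ge\vartheta b/2$, so the residual is at least $\beta$. Apply Theorem 3.1 with tolerance $(\kappa\varepsilon)^{1/\gamma}$, and then the error bound. □

If $m=n$ and $x^*$ is the only zero in the ball, we take $V=\mathbb C^n$ and $\vartheta=1$. This covers a real analytic system at a real zero that is isolated among the complex zeros, because $\|\operatorname{Re}x-x^*\|\le\|x-x^*\|$. Powell's singular function is an example, with $\gamma=1/2$. The fractional-power examples of [6] are not holomorphic at their solutions and are not covered.

Next we obtain a continuation theorem. The known zero may be singular, and nothing is assumed about the conditioning of a solution path.

**Corollary 4.2.** *Let $U\subset\mathbb C^n$ be bounded and open, and let $\mathcal D=\{t\in\mathbb C:|t-1|<2\}$. Let $H(x,t)\in\mathbb C^n$ be holomorphic with $\|H\|\le M$ on the 1-neighborhood of $U\times\mathcal D$. Suppose that $\|H\|\ge\beta>0$ on $\partial U\times\overline{\mathcal D}$, and that $x_0\in U$ with $H(x_0,0)=0$ is given. For $0<\varepsilon\le M$, a point $x\in U$ with $\|H(x,1)\|\le\varepsilon$ can be found deterministically at a cost polynomial in $n$, $\operatorname{diam}U$, $\log(M/\beta)$ and $\log(M/\varepsilon)$.*

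*Proof.* The square map $(H(x,t),\beta(t-1)/2)$ has norm $\beta/2$ at $(x_0,0)$. Its norm is at least $\beta$ on $\partial(U\times\mathcal D)$ and at most $3M$ on the 1-neighborhood. Apply Theorem 3.1 with tolerance $\varepsilon'=\varepsilon\beta/(3M)$. The output satisfies $|t-1|\le2\varepsilon'/\beta$. By Cauchy's estimate,

$$\|H(x,1)\|\le\varepsilon'+\frac{2M\varepsilon'}\beta\le\varepsilon.\qquad\square$$

**Example 4.1.** Consider $x_i^{k_i}=g_i(x)$ for $i=1,\dots,n$. Here the $k_i$ are positive integers, and the $g_i$ are arbitrary holomorphic functions bounded by $1/4$ on the polydisc of radius 2. Apply Corollary 4.2 with $H_i=x_i^{k_i}-tg_i(x)$, the unit polydisc $U$, $x_0=0$ and $\beta=1/4$. It gives a point of the unit polydisc with residual at most $\varepsilon\le1$, at a cost polynomial in $n$, $\max_ik_i$ and $\log(1/\varepsilon)$.

**Example 4.2.** Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial map of degree $d$ whose coefficients have absolute sum at most $C$, where $C\ge2$. Suppose that $\|F(x)\|\ge\|x\|^a/C$ for $\|x\|\ge C$, where $a\in(0,1]$. The homogenized system may have zeros at infinity.

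Take $x_0=0$, and let $U$ be the ball about 0 of radius $\rho=(2C^2)^{1/a}$. Assumption 2.1 holds with $\beta=2C$, $R=3$ and $M=C(2\rho)^d$. Hence residual $\varepsilon\le1$ is reached after a number of evaluations polynomial in $n$, $d$, $1/a$ and $\log(C/\varepsilon)$.

The last example shows why we restrict attention to square complex systems.

**Example 4.3.** Let $a_1,\dots,a_n,a_0$ be integers forming a SUBSET SUM instance, and consider the $n+1$ equations

$$F(x)=\Bigl(x_1^2-x_1,\ \dots,\ x_n^2-x_n,\ \sum_{i=1}^na_ix_i-a_0\Bigr).$$

We have $\|F(0)\|=|a_0|$. On the sphere of radius $\rho=\sqrt n(|a_0|+2)$, some $|x_i|\ge|a_0|+2$, so $\|F\|\ge|a_0|+2$ there. Thus the boundary condition holds with $R=3$.

Put $\varepsilon=1/(4+4\sum_{i\ge1}|a_i|)$. Then $L$ is polynomial in the input length. If $\|F(x)\|\le\varepsilon$, each $x_i$ is within $2\varepsilon$ of $\{0,1\}$. The rounded vector satisfies the last equation with an integer error smaller than 1, so it solves the instance.

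Finding such an $x$ is therefore NP-hard, even under the promise that a zero exists. The square real polynomial map $(\|F(x)\|^2,0,\dots,0)$ on $\mathbb R^n$, with tolerance $\varepsilon^2$, gives the same conclusion when (1.2) is imposed only in real space.

## 5. Conclusions

For square holomorphic systems, the boundary condition (1.2) guarantees that a zero exists. We have shown that it also lets one reach any prescribed residual in $U$ at a cost polynomial in $n$, $R$ and $L$, without assumptions on the Jacobian. The proof rests on Lemma 2.4: whenever the step size is forced to be small, a bounded entropy gains a fixed amount on average, so such steps cannot be too numerous. Hölderian error bounds of every order are covered for isolated zeros and for zero sets with a given transversal slice.

The results are theoretical. The constants and exponents have not been optimized, rounding errors have not been analyzed, and no numerical experiments are reported. It remains open whether the dependence on $L$ can be made linear, and whether a similar entropy exists for the LM step itself.
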